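# From Independence to Sparsity: Identifying Controllable State Variables Without a Sparsity Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Action-Controllable Factorization (ACF) provably recovers the factors of a Markov decision process when the learned encoder is a diffeomorphism and the learned action effects are sparse. Both are assumptions about the outcome of training. We show that an exact factored model is automatically sparse when, for all but one factor, an action's log-likelihood ratio has lighter-than-Gaussian tails. One action per factor suffices, and the encoder may be any measurable map. The conclusion fails at Gaussian tails. For general state spaces, including finite ones, we prove that the learned and true factorizations have a common refinement, which yields a necessary and sufficient condition for identification. For inexact models, we give a penalty that is convex in the energies and forces sparsity, with an error linear in the fitting error.

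## 1 Introduction

An agent that knows the factors of its environment can learn a separate, small model for each of them. An agent that sees only images must first find those factors. Independence alone does not determine them, because a nonlinear mixture can be unmixed into independent variables in many ways (Hyvärinen and Pajunen, 1999).

Actions provide more information. Rodriguez-Sanchez, Allen and Konidaris (2025) introduced ACF, which compares the outcome of each action with that of a no-op, using energies that are additive over the latent coordinates. Their theorem identifies the factors if every learned action effect involves a single coordinate. They conjecture that their ratio loss encourages such solutions. Other guarantees based on sparse interventions also impose sparsity, or an intervention pattern, on the learned model (Wendong et al., 2023; von Kügelgen et al., 2023; Lachapelle et al., 2024; Varıcı et al., 2025).

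We derive sparsity instead of assuming it. Actions on different factors have independent log-likelihood ratios. A factored model writes the vector of these ratios as a sum of independent vectors, one for each learned coordinate. With light tails, every summand must itself have independent entries. But a summand lies on a curve, which leaves room for only one entry to vary.

**Contributions** First, we remove the sparsity and diffeomorphism assumptions from the ACF theorem under an explicit condition on the environment (Theorem 3.1). The result needs only $K+1$ transition laws for $K$ factors, makes no genericity assumption, and contains the original theorem. Second, we describe the exact solutions on general state spaces (Theorem 3.3). Finally, we prove guarantees for inexact solutions (Theorem 3.4 and Proposition 3.5).

## 2 Background

**The ACF theorem** Theorem 3.1 of Rodriguez-Sanchez et al. (2025) concerns a factored MDP with $K$ real factors, in which an action taken in a given state affects one factor. The encoder is a diffeomorphism, and there are four further hypotheses.

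- (A1) The state space is connected and the observation map is a diffeomorphism.
- (A2) Each factor is affected by an action whose likelihood ratio against the no-op has a nonzero derivative almost everywhere.
- (A3) The energies are the log-densities of the factored latent transition law, up to normalization.
- (A4) The energy difference between an action and the no-op varies in at most one latent coordinate.

The conclusion is that the map from states to latents is a factor-wise diffeomorphism, up to permutation. We read the theorem with positive, continuously differentiable densities.

**Conventions** Identities between random variables hold almost surely, and $\sigma$-fields include the null sets. A variable $\xi$ *determines* $\zeta$ if $\zeta$ is a measurable function of $\xi$. Two variables are *equivalent* if each determines the other. We write $[K]=\{1,\dots,K\}$ and $\operatorname{osc} g=\sup g-\inf g$. A sum of independent variables is constant only if each summand is. Hence a decomposition into a sum of functions of given independent variables is unique up to constants.

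## 3 Identification Without Assumed Sparsity

Consider a drone in gusty wind, with one button that nudges it east and another that nudges it north. If the gusts are isotropic Gaussian, an agent that uses the two diagonal directions as coordinates has an exact factored model, although each button moves both coordinates. If the east and north gusts are independent logistic variables, no such alternative exists, even a discontinuous one. The tails of the likelihood ratios account for the difference.

### 3.1 Problem Formulation

**Setting** We drop primes and write $s=(s_0,s_1,\dots,s_K)$ for the *next* state. It lies in a product $\mathcal S$ of standard Borel spaces $\mathcal S_i$. The factors of interest $s_1,\dots,s_K$ are nonconstant. The variable $s_0$ holds anything else, such as rendering noise, and may be absent. The observation map $o$ is measurable and injective. A measurable encoder $f$ produces

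$$z=(z_1,\dots,z_L)=h(s),\qquad h=f\circ o,$$

with values in a product of standard Borel spaces $Z_l$.

**Identification** The encoder *identifies* the factors if each $s_i$, $i\in[K]$, is equivalent to a different coordinate of $z$.

**Transition Dynamics** A *context* $c$ is a pair of a current state and an action. Fix a set $C$ of contexts, for example all actions at one state. The next-state laws $P_c$, $c\in C$, are product measures with the same null sets. Fix a reference $P=P_{c_0}$ with $c_0\in C$, and put

$$\ell_c=\log \frac{dP_c}{dP}.$$

Independence and expectations refer to $P$ unless stated otherwise.

**Contrasts** A *contrast* is a finite combination $u=\alpha_0+\sum_k\alpha_k\ell_{c_k}$. The log-ratio of an action against the no-op is one example. The log-ratio between two current states is another, so contrasts can also reach factors that no action affects directly.

Every contrast is a sum of functions of single factors. Its *target set* $\Psi(u)$ lists the nonconstant summands, and $u$ *isolates* factor $i$ if $\Psi(u)=\{i\}$. The learner is not told the targets. We use two properties of contrasts.

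- A contrast $u$ is **light** if $\mathbb E e^{\lambda u^2}<\infty$ for all $\lambda>0$. Bounded contrasts are light, and light contrasts form a vector space.
- A contrast $u$ isolating $i$ is **curved** if there is another contrast $\tilde u$ isolating $i$ such that $1,u,\tilde u$ are linearly independent and $(u,\tilde u)$ lies in a Borel set of zero area. The last requirement is automatic for locally Lipschitz functions of a real factor.

### 3.2 Guarantees

**Energy Parameterization** Differences of additive energies represent log-ratios as

$$\ell_c=\sum_{l=1}^L g_{c,l}(z_l). \tag{1}$$

By linearity, every contrast then has the form $u=\sum_l g_{u,l}(z_l)$. Let $J(u)$ be the set of $l$ for which $g_{u,l}(z_l)$ is nonconstant. Hypothesis (A4) says that $|J(u)|\le1$ for the log-ratio of each action against the no-op.

**Identifiability** Our main result derives this property. All proofs are in Appendix A.

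**Theorem 3.1 (Automatic sparsity and identifiability).** *Let the encoder be measurable, and assume the following.*

1. *(**Factored model**) The variables $z_1,\dots,z_L$ are independent under $P$.*
2. *(**Matched ratios**) Equation (1) holds for every $c\in C$, with measurable $g_{c,l}$.*
3. *(**Regular energies**) Each $Z_l$ is an interval on which $z_l$ has an almost everywhere positive density, and each $g_{c,l}$ is locally Lipschitz.*
4. *(**Controllability**) Each $i\in[K]$ is isolated by a contrast $u_i$. For all but at most one $i$, this contrast is light, or is curved, or has $|J(u_i)|=1$.*

*Then $L\ge K$. If $L=K$, there is a permutation $\rho$ of $[K]$ with these properties.*

*(a) Every contrast satisfies $J(u)\subseteq\rho(\Psi(u)\cap[K])$. In particular, (A4) holds for actions that affect one factor.*

*(b) If countably many contrasts isolating $i$ determine $s_i$, then $z_{\rho(i)}$ determines $s_i$. If this holds for all $i$ and $s_0$ is absent, the encoder identifies the factors.*

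*(c) Suppose that $\mathcal S_1,\dots,\mathcal S_K$ are intervals, $\mathcal S_0$ is a connected metric space or absent, $P$ has full support, and $h$ is continuous. Suppose that on every nonempty open subset of $\mathcal S_i$, some continuous contrast isolating $i$ is nonconstant. Then $h_{\rho(i)}$ depends only on $s_i$. If this holds for all $i$, $s_0$ is absent and $h$ is a diffeomorphism, then $h$ is a factor-wise diffeomorphism up to $\rho$.*

The first two alternatives in Condition 4 concern only the environment. The third makes the ACF theorem a special case. Indeed, for a diffeomorphic encoder, (A3) gives Conditions 1–3 because Jacobians cancel in ratios. Hypotheses (A2) and (A4) give Condition 4, while (A1) and (A2) give the assumptions of part (c). For light action ratios, therefore, **(A4) follows from the other hypotheses of the ACF theorem**.

**Actions with Several Targets** The argument needs only disjoint target sets, so it also applies when no contrast isolates a factor.

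**Corollary 3.2.** *Assume Conditions 1–3 with $L=K\ge2$. Suppose that for each pair $i\ne j$ there are countable families of contrasts $U,V$, one determining $s_i$ and the other $s_j$. Suppose that every $u\in U$ is light and that $\Psi(u)\cap\Psi(v)=\emptyset$ for all $u\in U$, $v\in V$. Then there is a permutation $\rho$ such that $z_{\rho(i)}$ determines $s_i$ for all $i$. If $s_0$ is absent, the encoder identifies the factors.*

For example, label the factors by distinct binary words. For each bit, let one action affect the factors labeled 0 and another those labeled 1. These $2\lceil\log_2K\rceil$ actions and the no-op suffice, provided each action's log-ratios, over countably many current states, are light and determine its targets.

**General State Spaces** Without Condition 3, a coordinate can store several factors, and a factor can be divided among coordinates. The next theorem shows that these are the only ambiguities.

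Given a family $U_i$ of contrasts isolating $i$, we say that factor $i$ *splits* if $s_i$ is equivalent to a pair $(w,\tilde w)$ of independent nonconstant variables, and every member of $U_i$ is a function of $w$ plus a function of $\tilde w$. Otherwise the factor is *prime*.

**Theorem 3.3 (Common refinement).** *Let $s_0$ be absent. Suppose that each $s_i$ is determined by a countable family $U_i$ of contrasts isolating $i$, and that all but at most one of these families consist of light contrasts.*

*(a) For every encoder satisfying Conditions 1 and 2, there are mutually independent variables $w_{il}$, $i\in[K]$, $l\in[L]$, such that $s_i$ is equivalent to the row $(w_{il})_l$ and $z_l$ to the column $(w_{il})_i$. Each member of $U_i$ is a sum of functions of the individual entries of row $i$.*

*(b) If all factors are prime, every such encoder with at least $K$ nonconstant coordinates identifies the factors.*

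*(c) Conversely, let $K\ge2$ and let every $\ell_c$ lie in the span of $1$ and $U_1,\dots,U_K$. If some factor splits, there is an encoder with $K$ nonconstant coordinates that satisfies Conditions 1 and 2 and does not identify the factors.*

**An Objective That Forces Sparsity** For a bounded contrast, consider the penalty

$$\Omega(u)=\sum_l\operatorname{osc} g_{u,l},$$

where each oscillation is taken over $h_l(\mathcal S)$. It is convex in the energies. It equals the oscillation of the fitted log-ratio when latent coordinates from different observations are freely recombined. In the next theorem, contrasts are everywhere-defined sums of functions of their targets, and the $g_{u,l}$ are only approximate fits. The learned coordinates need not be independent.

**Theorem 3.4 (Linear stability).** *Let $\mathcal S_1,\dots,\mathcal S_K$ be intervals, and let $h:\mathcal S\to\mathbb R^K$ be continuous in $(s_1,\dots,s_K)$. Let $U$ be a family of bounded contrasts with targets in $[K]$. Fix $\varepsilon,\eta\ge0$, put $\kappa=\eta+2\varepsilon$, and assume the following.*

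1. *(**Fit**) $\sup_s|u(s)-\sum_l g_{u,l}(h_l(s))|\le\varepsilon$ for all $u\in U$.*
2. *(**Penalty**) $\Omega(u)\le\operatorname{osc}u+\eta$ for all $u\in U$.*
3. *(**Signal**) Each $i\in[K]$ is isolated by some $u_i\in U$ with $\operatorname{osc}u_i>2\varepsilon+K\kappa$.*

*Then there are a permutation $\rho$ and constants $b_u$ such that, for every $u\in U$,*

$$\sum_{l\notin\rho(\Psi(u))}\operatorname{osc}g_{u,l}\le\kappa,\qquad \sup_s\Big|u(s)-b_u-\sum_{l\in\rho(\Psi(u))}g_{u,l}(h_l(s))\Big|\le2\varepsilon+\frac\eta2 .$$

The true factorization fits exactly with $\Omega(u)=\operatorname{osc}u$, and every $\varepsilon$-fit has $\Omega(u)\ge\operatorname{osc}u-2\varepsilon$. So if $|U|=N$, any $\varepsilon$-fit whose total penalty is at most that of the truth satisfies the second hypothesis with $\eta=2(N-1)\varepsilon$. In particular, when each factor is isolated by a member of $U$, **every minimizer of the total penalty among exact fits with continuous $h$ is sparse**.

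Measurable encoders also admit a guarantee. It is uniform over environments and needs no tail assumption, but our proof gives no explicit rate.

**Proposition 3.5.** *For all $K$ and $\Lambda,\beta,\delta>0$ there is $\varepsilon>0$ with the following property. Let $z\in[0,1]^K$ come from a measurable encoder, with law within total variation distance $\varepsilon$ of a density proportional to $\exp\sum_l e_l(z_l)$. For each $i$, let $u_i$ isolate $i$ and satisfy*

$$\inf_b\mathbb E|u_i-b|\ge\beta,\qquad \mathbb E\Big|u_i-\sum_l g_{il}(z_l)\Big|\le\varepsilon .$$

*If all $e_l$ and $g_{il}$ are $\Lambda$-Lipschitz, there is a permutation $\rho$ with $\sum_{l\ne\rho(i)}\operatorname{osc}g_{il}\le\delta$ for all $i$.*

## 4 Evaluation

We examine the hypotheses on explicit models, each at a single current state. We report no experiments.

**Noise heavier than Gaussian gives light ratios.** Let the factors have independent additive noise with density $p$, and let action $i$ shift factor $i$ by $b\ne0$. In terms of the centered factor $t$, its log-ratio is $\log p(t-b)-\log p(t)$. This is bounded when $\log p$ is Lipschitz, as for logistic, Laplace and Student noise. For $p\propto e^{-|t|^\alpha}$ with $1<\alpha<2$, it is $O(1+|t|^{\alpha-1})$, and it is light because $2(\alpha-1)<\alpha$. Theorem 3.1(a) covers all these cases. For logistic noise and for $1<\alpha<2$, the ratio is strictly monotone, so part (b) gives identification from $K+1$ laws.

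**The Gaussian threshold is sharp.** Take $K=2$ and standard Gaussian noise, so that $u_i=bs_i-b^2/2$. A rotation by $45^\circ$ satisfies Conditions 1–3 and (A1)–(A3), yet $J(u_1)=J(u_2)=\{1,2\}$. Here $\mathbb Ee^{\lambda u_i^2}<\infty$ for $\lambda<1/(2b^2)$, and $b$ can be arbitrarily small. So no fixed $\lambda$ suffices in the definition of lightness, and Condition 4 cannot allow two exceptions.

**One light tail is not enough.** Let $s_1,s_2$ be standard exponential, and let action $i$ change the density of $s_i$ to $te^{-t}$. Then $u_i=\log s_i$ has a doubly exponential upper tail. The variables $z_1=s_1+s_2$ and $z_2=s_1/(s_1+s_2)$ are independent, a classical property of gamma laws (see Lukacs, 1955). They give the non-sparse solution $u_1=\log z_1+\log z_2$, $u_2=\log z_1+\log(1-z_2)$.

**Ratio matching alone does not force sparsity.** Let $P$ be uniform on $[0,1]^2$, and let action $i$ have density proportional to $e^{s_i}$. The encoder $z=(s_1+s_2,\,s_1-s_2)$ matches both ratios with linear energies. Any loss that depends only on the fitted log-ratios has the same value here as at the true factorization. Condition 1, or the penalty $\Omega$, excludes this solution.

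**Finite factors are often prime.** Let each $\mathcal S_i$ be finite and let $P$ have full support, so that all contrasts are light. A split arranges $\mathcal S_i$ as an $m\times n$ grid with $m,n\ge2$. Thus a factor is prime if $|\mathcal S_i|$ is a prime number.

It is also prime if $U_i$ contains the log-ratio of an action that sets the factor to a given value with some probability in $(0,1)$ and otherwise leaves its dynamics alone. That ratio is a nonconstant affine function of a point indicator, which is never additive on such a grid. In contrast, a uniform factor on $\{0,\dots,5\}$ with $U_i=\{s_i\}$ splits as $s_i=3w+\tilde w$.

**The dependence on $\eta$ is tight up to a factor of two.** On $[0,1]^2$ take $u_i=s_i$ and $z=(s_1+\delta s_2,\,s_2)$ with $0<\delta<1/4$. Then $u_1=z_1-\delta z_2$, so $\varepsilon=0$ and $\eta=2\delta$. The off-target oscillation is $\kappa/2$. The states $(\delta,0)$ and $(0,1)$ share the same $z_1$, so every function of $z_1$ misses $u_1$ by at least $\eta/4$ somewhere.

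## 5 Related Works

**Sparse Mechanisms and Interventions** The closest work is Rodriguez-Sanchez et al. (2025), from which we take the setting and the additive ratio model. Lachapelle et al. (2024) identify factors by requiring a sparse learned graph. Wendong et al. (2023) use known intervention targets. Von Kügelgen et al. (2023) and Varıcı et al. (2025) allow unknown targets, but their nonlinear results require single-node structure of the candidate model. The latter also give a differentiable objective for an invertible encoder. Acartürk et al. (2026) identify blocks by confining the learned score differences to a set of coordinates.

These works assume smooth invertible mixing. Several allow instantaneous causal links between factors, which we do not. For discrete latents, W. Zhang et al. (2026) use the structure of the measurements, whereas Theorem 3.3 allows any injective observation map.

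**Nonlinear ICA and World Models** The general variability condition of Hyvärinen et al. (2019) needs $2K+1$ conditional laws. Our curved case is a measurable version of their idea. With $K+1$ laws and a learned model restricted to one-parameter exponential families, the problem reduces to linear ICA (Hyvärinen and Morioka, 2016). Our light case places no such restriction on the energies. Its single exceptional factor parallels the single Gaussian source allowed by Comon (1994). X. Zhang et al. (2026) identify Gaussian controlled world models up to an orthogonal map. Gyotoku (2026) studies analytic independence-preserving maps of the plane through web geometry.

**Decompositions and Bounded Sources** Lemma A.1 uses the entire-function method of Cramér (1936), developed by Linnik and Ostrovskii (1977). Ostrovskii (1983) asks, for infinitely divisible product laws, when their convolution factors are again products. We make no priority claim for the lemma within that theory, and we prove it in full. The penalty $\Omega$ is related to minimum-range criteria for linear mixtures (Vrins et al., 2007) and to support independence under polynomial mixing (Ahuja et al., 2023). Theorem 3.4 carries this idea over to continuous encoders.

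## 6 Conclusion

When actions have light log-ratios, an exact factored model with regular energies and the right dimension must be sparse. On general state spaces, the learned and true factorizations have a common refinement. A range penalty also forces sparsity and tolerates fitting error.

These results concern population solutions. We do not show that gradient descent on the original ACF loss finds them, and that loss does not explicitly impose Condition 1. The exact results require transition laws with common null sets, which excludes deterministic dynamics. We also do not classify the environments in which two or more factors have neither a light nor a curved contrast.

## A Theoretical Results

### A.1 Independence of the Summands

**Lemma A.1.** *Let $(X_1,X_2)$ and $(Y_1,Y_2)$ be independent random vectors such that $u=X_1+Y_1$ and $v=X_2+Y_2$ are independent. Suppose that $\mathbb Ee^{\lambda u^2}<\infty$ for all $\lambda>0$ and $\mathbb Ee^{\delta|v|}<\infty$ for some $\delta>0$. Then $X_1$ and $X_2$ are independent.*

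*Proof.* Put $M(t,\tau)=\mathbb Ee^{tX_1+\tau X_2}$, and define $N$ in the same way from $(Y_1,Y_2)$. For real $t$ and $\tau\in(-\delta,\delta)$,

$$M(t,\tau)N(t,\tau)=\mathbb Ee^{tu}\,\mathbb Ee^{\tau v}. \tag{2}$$

The right side is finite and both factors on the left are positive, so both are finite. They therefore extend to $t\in\mathbb C$, where they are entire in $t$, jointly continuous in $(t,\tau)$, and still satisfy (2).

*Growth.* For real $t$ and every $\lambda>0$ we have $tu\le\lambda u^2+t^2/(4\lambda)$. Hence $\log^+\mathbb Ee^{tu}=o(t^2)$. Jensen's inequality gives $N(t,\tau)\ge\exp(t\,\mathbb EY_1+\tau\,\mathbb EY_2)$ for real $t$. Since $|M(t,\tau)|\le M(\operatorname{Re}t,\tau)$, equation (2) yields, for each fixed $\tau$,

$$\max_{|t|\le r}\log^+|M(t,\tau)|=o(r^2). \tag{3}$$

*Zeros.* By (2), the zeros of $M(\cdot,\tau)$ lie in the zero set of $t\mapsto\mathbb Ee^{tu}$, which is discrete and does not depend on $\tau$. Surround a point of that set by a small circle. The number of zeros of $M(\cdot,\tau)$ inside is continuous in $\tau$ by the argument principle, so it is constant. Thus $M(\cdot,\tau)$ and $M(\cdot,0)$ have the same zeros and multiplicities, and

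$$M(t,\tau)=M(t,0)e^{q_\tau(t)}$$

for an entire function $q_\tau$. We may take $q_\tau$ real on the real axis.

Write $\langle\cdot\rangle_r$ for the average over $|t|=r$. Jensen's formula and $M(0,0)=1$ give $\langle\log^-|M(\cdot,0)|\rangle_r\le\langle\log^+|M(\cdot,0)|\rangle_r$. With (3), this shows $\langle(\operatorname{Re}q_\tau)^+\rangle_r=o(r^2)$. The mean value property then gives $\langle|\operatorname{Re}q_\tau|\rangle_r=o(r^2)$. For $n\ge1$, the $n$th Taylor coefficient of $q_\tau$ has modulus at most $2r^{-n}\langle|\operatorname{Re}q_\tau|\rangle_r$. Hence $q_\tau(t)=a(\tau)+b(\tau)t$ with real coefficients.

*The slope vanishes.* Let $H(t)=\log M(t,0)$ for real $t$. The function $\log M$ is convex on $\mathbb R\times(-\delta,\delta)$. Midpoint convexity at $(t-R,\tau)$ and $(t+R,-\tau)$ gives, for all real $t$ and $R$,

$$H(t+R)+H(t-R)-2H(t)\ge R\,[b(\tau)-b(-\tau)]-t\,[b(\tau)+b(-\tau)]-a(\tau)-a(-\tau).$$

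Taking $R=0$ and varying $t$ shows that $b(-\tau)=-b(\tau)$. If $b(\tau)\ne0$, we can therefore fix $R\ne0$ so that the right side is at least $1$ for all $t$. The sequence $H(nR)-n^2/2$, $n\in\mathbb Z$, is then convex and vanishes at $0$. This gives $H(nR)+H(-nR)\ge n^2$, contradicting (3).

So $b=0$ and $M(t,\tau)=M(t,0)M(0,\tau)$. A moment generating function that is finite near the origin determines the law, and independence follows. ∎

For contrasts, the moment assumption on $v$ can be removed by a change of measure.

**Lemma A.2.** *Assume Conditions 1 and 2 of Theorem 3.1. Let $u,v$ be contrasts with $\Psi(u)\cap\Psi(v)=\emptyset$, where $u$ is light or $|J(u)|=1$. Then $g_{u,l}(z_l)$ and $g_{v,l}(z_l)$ are independent for every $l$.*

*Proof.* Write $v=\alpha_0+\sum_{k=1}^m\alpha_k\ell_{c_k}$ with $m\ge1$. Since $\mathbb Ee^{\ell_c}=1$, convexity of the exponential gives

$$\mathbb E\exp\sum_k\beta_k\ell_{c_k}\le1\qquad\text{whenever }\beta_k\ge0,\ \sum_k\beta_k\le1. \tag{4}$$

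For $0<\theta\le1/(2m)$, let $W_\theta=\exp(\theta\sum_k\ell_{c_k})$, and let $P^\theta$ be the probability measure proportional to $W_\theta P$. The weight $W_\theta$ is a product of functions of the individual $s_i$. By (1), it is also a product of functions of the individual $z_l$. So each of these two families remains independent under $P^\theta$. In particular, $u$ and $v$ are independent under $P^\theta$.

By (4), $\mathbb E^\theta e^{\tau v}<\infty$ for all small $|\tau|$, and $\mathbb EW_\theta^2\le1$. If $u$ is light, Cauchy–Schwarz shows that it remains light under $P^\theta$. Apply Lemma A.1 with $(X_1,X_2)=(g_{u,l}(z_l),g_{v,l}(z_l))$ and $(Y_1,Y_2)$ the sum of the other terms. This gives the desired independence under $P^\theta$.

If instead $J(u)=\{l\}$, only this $l$ needs an argument. Put $X=g_{v,l}(z_l)$ and $Y=v-X$, which is independent of $z_l$. For an event $B\in\sigma(u)\subseteq\sigma(z_l)$ and small $|\tau|$,

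$$\mathbb E^\theta[1_Be^{\tau X}]\,\mathbb E^\theta e^{\tau Y}=\mathbb E^\theta[1_Be^{\tau v}]=P^\theta(B)\,\mathbb E^\theta e^{\tau X}\,\mathbb E^\theta e^{\tau Y}.$$

Cancel the finite positive factor $\mathbb E^\theta e^{\tau Y}$. Conditioning on $B$ thus leaves the law of $X$ unchanged, so $X$ is independent of $u$ under $P^\theta$.

Finally, $W_\theta\to1$ as $\theta\to0$, and $W_\theta\le1+W_{1/(2m)}$. Hence $P^\theta\to P$ in total variation, and independence passes to the limit. ∎

### A.2 Regular Energies

**Lemma A.3.** *Let $\zeta$ take values in an interval $I$ and have an almost everywhere positive density there. Let $g_1,g_2:I\to\mathbb R$ be locally Lipschitz. If $g_1(\zeta)$ and $g_2(\zeta)$ are independent, then $g_1$ or $g_2$ is constant.*

*Proof.* Let $\mu_k$ be the law of $g_k(\zeta)$. If a Borel set $B\subseteq g_k(I)$ has $\mu_k(B)=0$, then $g_k^{-1}(B)$ is Lebesgue null, and so is its locally Lipschitz image $B$. Hence Lebesgue measure on $g_k(I)$ is absolutely continuous with respect to $\mu_k$. Area on the rectangle $R=g_1(I)\times g_2(I)$ is then absolutely continuous with respect to $\mu_1\otimes\mu_2$.

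By independence, $\mu_1\otimes\mu_2$ is carried by the $\sigma$-compact set $\Gamma=(g_1,g_2)(I)$. So $R\setminus\Gamma$ has zero area. The locally Lipschitz curve $\Gamma$ has zero area too. Thus one side of $R$ is a point. ∎

Under Conditions 1–3, Lemmas A.2 and A.3 give the following implication for any contrast $u$ that is light or has $|J(u)|=1$:

$$\Psi(u)\cap\Psi(v)=\emptyset\quad\Longrightarrow\quad J(u)\cap J(v)=\emptyset. \tag{5}$$

**Lemma A.4.** *Under Conditions 1–3, a curved contrast $u$ has $|J(u)|=1$.*

*Proof.* Let $(u,\tilde u)$ lie in the null set $D$, as in the definition, and put $G_l=(g_{u,l},g_{\tilde u,l})$. Suppose that two of these maps, say $G_1$ and $G_2$, are nonconstant.

Assume first that $\det(G_l'(x),G_m'(y))=0$ almost everywhere for all $l\ne m$. By Fubini's theorem, there is $e=G_1'(x)\ne0$ such that every $G_m'$, $m\ne1$, is almost everywhere a multiple of $e$. Choosing a nonzero value of $G_2'$ in the same way shows this for $G_1'$ too. Then $(u,\tilde u)$ lies on a line, contrary to linear independence.

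So for some $l\ne m$ the determinant is nonzero on a set $B$ of positive measure. By the area formula, the Jacobian of a locally Lipschitz map of the plane vanishes almost everywhere on the preimage of a null set (Evans and Gariepy, 1992). For every fixed $w\in\mathbb R^2$, the point $G_l(x)+G_m(y)+w$ therefore lies outside $D$ for almost every $(x,y)\in B$. Conditioning on the other coordinates gives

$$P((u,\tilde u)\notin D)\ge P((z_l,z_m)\in B)>0,$$

a contradiction. Hence $|J(u)|\le1$, and equality holds because $u$ is nonconstant. ∎

### A.3 Exact Identification

**Lemma A.5.** *Let $\mathcal A_1,\dots,\mathcal A_n$ be independent $\sigma$-fields, and let $\mathcal B_k\subseteq\mathcal A_k$ be $\sigma$-fields. If each $\mathcal A_k$ is contained in $\bigvee_j\mathcal B_j$, then $\mathcal A_k=\mathcal B_k$ for all $k$.*

*Proof.* Let $F\in\mathcal A_k$. Since $\bigvee_{j\ne k}\mathcal B_j$ is independent of $\mathcal A_k$, we have $1_F=\mathbb E[1_F\mid\bigvee_j\mathcal B_j]=\mathbb E[1_F\mid\mathcal B_k]$. ∎

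**Proof of Theorem 3.1.** Each $J(u_i)$ is nonempty. By Lemma A.4, for $i\ne j$ at least one of $u_i,u_j$ is light or uses a single coordinate. So (5) shows that the sets $J(u_i)$ are pairwise disjoint, and $L\ge K$. If $L=K$, then $J(u_i)=\{\rho(i)\}$ for a permutation $\rho$.

(a) Let $u$ be a contrast and $j\in[K]\setminus\Psi(u)$. We now know that $|J(u_j)|=1$, so (5) gives $\rho(j)\notin J(u)$.

(b) By (a), each contrast isolating $i$ is a function of $z_{\rho(i)}$. This proves the first claim. For the second, apply Lemma A.5 with $\mathcal A_i=\sigma(z_{\rho(i)})$ and $\mathcal B_i=\sigma(s_i)$.

(c) Put $l=\rho(i)$. By (a), every continuous contrast $u$ isolating $i$ satisfies $u(s_i)=g_u(h_l(s))$ almost surely, with $g_u$ continuous. By full support, this holds everywhere.

Suppose that $h_l$ is nonconstant on a slice $\{s_i=t\}$. The slice is connected, so its image contains an open interval $I$, and each $g_u$ equals $u(t)$ on $I$. Then every such $u$ is constant on the projection of $h_l^{-1}(I)$ to $\mathcal S_i$. This projection is open and nonempty, contradicting the hypothesis. So $h_l$ depends only on $s_i$.

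If $h$ is a diffeomorphism, its Jacobian is now an invertible diagonal matrix up to permutation. Each $h_{\rho(i)}$ thus has nonvanishing derivative on an interval, and is a diffeomorphism onto its image. ∎

**Proof of Corollary 3.2.** For $J\subseteq[K]$, let $\mathcal F_J=\sigma(z_l:l\in J)$. If $F\in\mathcal F_J\cap\mathcal F_{J'}$, independence gives

$$1_F=\mathbb E[1_F\mid\mathcal F_{J'}]=\mathbb E[1_F\mid\mathcal F_{J\cap J'}].$$

Each $s_i$ is determined by contrasts, and hence by $z$. There is therefore a least set $J_i$ with $\sigma(s_i)\subseteq\mathcal F_{J_i}$, and it is nonempty. For $i\ne j$, one of $J_i,J_j$ lies in $\bigcup_{u\in U}J(u)$ and the other in $\bigcup_{v\in V}J(v)$. These unions are disjoint by (5). So the $J_i$ are distinct singletons. The last claim follows from Lemma A.5. ∎

**Proof of Theorem 3.3.** (a) Number the factors so that $U_1,\dots,U_{K-1}$ consist of light contrasts, and define

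$$w_{il}=\big(g_{u,l}(z_l)\big)_{u\in U_i}.$$

Fix $l$ and $i<K$. Lemma A.2 applies to every $u$ in the span of $U_i$ and every $v$ in the span of $U_{i+1},\dots,U_K$. Hence every finite linear form in $w_{il}$ is independent of every finite linear form in $(w_{jl})_{j>i}$. The joint characteristic functions factor, so $w_{il}$ is independent of $(w_{jl})_{j>i}$. Thus the entries within each column are mutually independent. The columns are independent by Condition 1, so all entries are.

Let $\mathcal R_i$ and $\mathcal C_l$ be the $\sigma$-fields of row $i$ and column $l$. Each $u\in U_i$ equals $\sum_lg_{u,l}(z_l)$. This proves the additivity claim and shows $\sigma(s_i)\subseteq\mathcal R_i$. Since the array is a function of $s$, Lemma A.5 gives $\mathcal R_i=\sigma(s_i)$. Likewise $\mathcal C_l\subseteq\sigma(z_l)$, and the array determines $s$ and hence $z$. A second application gives $\mathcal C_l=\sigma(z_l)$.

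(b) If row $i$ had two nonconstant entries, one of them and the rest of the row would split factor $i$. So each row has exactly one nonconstant entry, which is equivalent to $s_i$. If at least $K$ columns are nonconstant, these $K$ entries lie in different columns.

(c) Suppose that $s_1$ splits as $(w,\tilde w)$, and take

$$z=(w,\ (\tilde w,s_2),\ s_3,\dots,s_K).$$

This is a measurable function of the observation, because an injective Borel map between standard Borel spaces has a Borel inverse on its image. The coordinates are independent and nonconstant. Every member of every $U_i$ is additive in them, so Condition 2 holds. But $w$ does not determine $s_1$ and is independent of the other factors, so it is equivalent to no factor. ∎

### A.4 Inexact Solutions

We use the Poincaré–Miranda theorem (see Kulpa, 1997). It states that continuous functions $\varphi_1,\dots,\varphi_n$ on a compact $n$-dimensional box have a common zero if each $\varphi_j$ is nonpositive on one of the two faces perpendicular to axis $j$ and nonnegative on the other.

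**Proof of Theorem 3.4.** All states chosen below have the same fixed value of $s_0$.

*Each factor has a separating coordinate.* The fit and signal hypotheses give $\Omega(u_i)\ge\operatorname{osc}u_i-2\varepsilon>K\kappa$. Choose $\rho(i)$ such that $\gamma_i:=\operatorname{osc}g_{u_i,\rho(i)}-\kappa>0$. Then choose $t_i^+,t_i^-\in\mathcal S_i$ with

$$u_i(t_i^+)-u_i(t_i^-)>\operatorname{osc}u_i-\gamma_i .$$

Let $I_i^\pm$ be the image of the slice $\{s_i=t_i^\pm\}$ under $h_{\rho(i)}$. These images are intervals, by continuity. If they met, there would be a state in each slice with the same value of $h_{\rho(i)}$. Comparing the fits at these two states would give

$$u_i(t_i^+)-u_i(t_i^-)\le2\varepsilon+\Omega(u_i)-\operatorname{osc}g_{u_i,\rho(i)}\le\operatorname{osc}u_i-\gamma_i,$$

a contradiction. So they are disjoint. Relabel the signs so that $I_i^-$ lies to the left of $I_i^+$, and choose $y_i$ with $\sup I_i^-\le y_i\le\inf I_i^+$.

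*No coordinate serves two factors.* Suppose that $\rho(i)=\rho(j)$ with $i\ne j$. Each slice for $i$ meets each slice for $j$. So there are points $p\in I_i^-\cap I_j^+$ and $q\in I_i^+\cap I_j^-$. The intervals for $i$ give $p<q$, and those for $j$ give $q<p$. This is impossible, so $\rho$ is a permutation.

*The other energies are nearly constant.* Fix $u\in U$ and any values of its target factors. Let each remaining $s_j$, $j\in[K]$, range between $t_j^-$ and $t_j^+$. The Poincaré–Miranda theorem gives a state with $h_{\rho(j)}(s)=y_j$ for all these $j$.

Do this for two choices of the target values and subtract the fits. All terms outside $\rho(\Psi(u))$ cancel. Taking the supremum over both choices gives

$$\operatorname{osc}u\le2\varepsilon+\sum_{l\in\rho(\Psi(u))}\operatorname{osc}g_{u,l}.$$

Together with $\Omega(u)\le\operatorname{osc}u+\eta$, this proves the first bound. For the second, replace each off-target $g_{u,l}$ by the average of its supremum and infimum. The fitting error grows by at most $\kappa/2$, and $\varepsilon+\kappa/2=2\varepsilon+\eta/2$. ∎

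**Proof of Proposition 3.5.** Suppose that there are counterexamples with $\varepsilon\to0$. Subtract constants so that all $e_l$ and $g_{il}$ vanish at $0$, and shift the $u_i$ accordingly. By the Arzelà–Ascoli theorem, along a subsequence these functions converge uniformly to Lipschitz limits $\bar e_l$ and $\bar g_{il}$.

The laws of $z$ then converge in total variation to the law of a vector $\bar z$ with a positive product density. The vectors $(u_i)_i$ converge in distribution to $(\bar u_i)_i$, where $\bar u_i=\sum_l\bar g_{il}(\bar z_l)$. Weak limits of product laws are product laws, so the $\bar u_i$ are independent. They are also bounded.

No $\bar u_i$ is constant. If it equaled $b$, continuity would give $\sum_l\bar g_{il}\equiv b$ on the cube, and then $\mathbb E|u_i-b|\to0$ along the subsequence, contrary to the bound $\beta$.

Lemmas A.1 and A.3 now show that the $K$ nonempty sets $\{l:\bar g_{il}\text{ is nonconstant}\}$ are pairwise disjoint. So they equal $\{\rho(i)\}$ for a permutation $\rho$. Uniform convergence gives $\sum_{l\ne\rho(i)}\operatorname{osc}g_{il}\to0$ for every $i$, contradicting the choice of the sequence. ∎
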